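\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,framed,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Inertial dynamics with Tikhonov regularization and an unbounded Moreau parameter: the sharp damping threshold for strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the second order system of Csetnek and Karapetyants for minimizing a nonsmooth convex function on a Hilbert space. It involves viscous damping $\alpha/t$, Hessian-driven damping, a time scaling $b$, a Tikhonov parameter $\eps$ and a Moreau parameter $\lambda$. Their strong convergence theorem requires that $\lambda$ be bounded and that the trajectory stay on one side of a certain sphere. For regularly varying parameters we remove both requirements and show that a growing $\lambda$ lowers the damping needed. If $\alpha$ exceeds an explicit number $\alpha_*$, the proximal image of every trajectory converges strongly to the minimal norm solution $x^*$, and the objective gap along it is $o(1/(\lambda+b/\eps))$. The trajectory itself is asymptotic to $x^*/(1+\lambda\eps/b)$. Counterexamples show that $\alpha_*$ is sharp. In particular, for polynomial parameters with $\eps(t)=\eps_0t^{-d}$, $0<d<2$, the proximal trajectory converges to $x^*$ for all objectives and initial data if and only if $\alpha>\alpha_*$.
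\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\argmin\Phi\neq\emptyset$. We write $\Phi^*$ for its minimal value, $x^*$ for its minimizer of minimal norm and $\Phi_\lambda$ for its Moreau envelope. This paper concerns the equation
\begin{equation}\label{Syst}
\ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\nabla\Phi_{\lambda(t)}(x(t))+b(t)\nabla\Phi_{\lambda(t)}(x(t))+\eps(t)x(t)=0,\qquad t\ge t_0>0,
\end{equation}
introduced by Csetnek and Karapetyants \cite{CK}. Here $\alpha>0$, $\beta\ge0$, and $b,\lambda,\eps$ are positive $C^1$ functions. The functions $b$ and $\lambda$ are non-decreasing, while $\eps$ is non-increasing and tends to $0$. Since $\Phi(x(t))$ may be infinite, the objective is evaluated along the \emph{proximal trajectory}
\[
p(t)=\prox_{\lambda(t)\Phi}(x(t)).
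\]
We ask when $x(t)$ and $p(t)$ converge strongly to $x^*$, and how the answer depends on the growth of $\lambda$.

\subsection{Nonsmooth optimization with time scaling}

The damping $\alpha/t$ comes from the continuous model of Nesterov's method due to Su, Boyd and Cand\`es \cite{SBC}. To treat nonsmooth objectives, Attouch and Cabot \cite{AC} and Attouch and L\'aszl\'o \cite{AL} used the envelope
\[
\Phi_\lambda(u)=\min_{v\in H}\Big\{\Phi(v)+\frac1{2\lambda}\|u-v\|^2\Big\}
\]
with a time-dependent index. Bo\c t and Karapetyants \cite{BK} added the time scaling $b$ and obtained the rate $o(1/(t^2b(t)))$ for the values, together with weak convergence of the trajectories. These systems have no Tikhonov term, and unbounded indices such as $\lambda(t)=\lambda_0t^2$ are a standard choice for them.

\subsection{Tikhonov regularization}

For smooth objectives, the combination of the damping $\alpha/t$ with the term $\eps(t)x(t)$ was studied in \cite{ACR} and, with Hessian damping, in \cite{BCL}. The paper \cite{CK} extends this analysis to \eqref{Syst}. Its Theorems 7 and 9 give $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$, and full convergence if $x(t)$ remains inside, or remains outside, the ball $B(0,\|x^*\|)$. They require $\alpha\ge3$ and a bounded $\lambda$, and for $b(t)=b_0t^n$ also $\alpha\ge3n+3$. The fast rates in \cite[Theorem 5]{CK} hold under assumptions incompatible with these.

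Unbounded indices appear in two related systems. Karapetyants \cite{K}, in the line of \cite{ABCR}, takes $b\equiv1$ and the damping $\alpha\sqrt{\eps(t)}$, and assumes $\lambda\eps\to0$. Bo\c t, Csetnek and L\'aszl\'o \cite{BCL2} treat monotone inclusions with the damping $\alpha/t^q$ and the index $\lambda_0t^{2q}$.

The ball condition was recently removed by Li, He and Xiao \cite{LHX} for the smooth system $\ddot x+\frac\alpha t\dot x+\nabla f(x)+\eps_0t^{-d}x=0$. They prove $x(t)\to x^*$ and the rate $o(t^{-d})$ when $0<d<2$, $\alpha\ge3$ and when $d=2$, $\alpha>3$. Their energy uses a constant between $d$ and $\alpha-d/2$, so the inequality $\alpha>3d/2$ is already visible in their proof. For $d=2$, $\alpha=3$ they obtain the $\liminf$ statement and the rate $o(t^{-2}\ln t)$. Shehu \cite{S} proved a discrete counterpart for $d=2$, $\alpha>3$. The schemes in \cite{LHX,S} have no time scaling and no varying Moreau parameter.

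\subsection{Our contribution}

Suppose that $b$, $\lambda$, $\eps$ vary like $t^n$, $t^l$, $t^{-d}$ in the sense of \eqref{A1} below, and that $t^2\eps(t)$ stays away from zero. Put
\begin{equation}\label{mkh}
m=n+d,\qquad \kappa=\liminf_{t\to+\infty}\frac{\lambda(t)\eps(t)}{b(t)},\qquad h=\liminf_{t\to+\infty}\frac{\beta t\eps(t)}{b(t)},
\end{equation}
\begin{equation}\label{astar}
\alpha_*=\frac d2+\Big(\max\Big\{0,\ \sqrt{m(1+\kappa)}-\sqrt{m\kappa+h}\Big\}\Big)^2,
\end{equation}
with $\alpha_*=d/2$ if $\kappa$ or $h$ is infinite. We prove that for $\alpha>\alpha_*$ every solution of \eqref{Syst} satisfies
\[
p(t)\to x^*,\qquad x(t)-\frac{x^*}{1+\lambda(t)\eps(t)/b(t)}\to0,\qquad \Phi(p(t))-\Phi^*=o\Big(\frac1{\lambda(t)+b(t)/\eps(t)}\Big),
\]
the first two limits being strong. For polynomial parameters with $h=0$, that is, with $\beta=0$ or $n+d>1$, there are three regimes.
\begin{center}
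\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
growth of $\lambda$&$\alpha_*$&$\lim x(t)$&$\lim p(t)$\\\hline
$l<n+d$&$n+3d/2$&$x^*$&$x^*$\\
$l=n+d$&$d/2+(n+d)(\sqrt{1+\kappa}-\sqrt\kappa)^2$&$x^*/(1+\kappa)$&$x^*$\\
$l>n+d$&$d/2$&$0$&$x^*$
\end{tabular}
\end{center}
The first row gives the fast rates of \cite{CK} and strong convergence in a single setting. The other two rows show that the proximal trajectory selects $x^*$ even when $x(t)$ does not, and that it needs less damping to do so. For example, they give strong convergence and the rate $o(t^{-2})$ for $n=0$, $d=2$, $\alpha=3$.

We also prove that \eqref{astar} is sharp. For polynomial parameters with $d<2$ we construct a counterexample for every $\alpha\le\alpha_*$. For $d=2$ we do so for every $\alpha<\alpha_*$, taking $\eps_0$ large in the middle row.

Section 2 contains the assumptions and the facts needed about the Tikhonov curve. The rates are proved in Section 3 and strong convergence in Section 4. Section 5 is devoted to sharpness, and Section 6 to examples.

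\section{Preparatory results}

In all proofs we normalize $\Phi^*=0$, and we usually omit the argument $t$. We use the following standard facts \cite{BC,AC}. The map $\prox_{\lambda\Phi}$ is nonexpansive, and $v=\prox_{\lambda\Phi}(u)$ if and only if $(u-v)/\lambda\in\partial\Phi(v)$. In that case
\begin{equation}\label{Moreau}
\nabla\Phi_\lambda(u)=\frac{u-v}\lambda,\quad \Phi_\lambda(u)=\Phi(v)+\frac\lambda2\|\nabla\Phi_\lambda(u)\|^2,\quad \frac{d}{d\lambda}\Phi_\lambda(u)=-\frac12\|\nabla\Phi_\lambda(u)\|^2 .
\end{equation}
The map $(\lambda,u)\mapsto\nabla\Phi_\lambda(u)$ is locally Lipschitz, and it is $1/\lambda$-Lipschitz in $u$. Finally, $\prox_{\nu\Phi}(0)\to x^*$ strongly as $\nu\to+\infty$ \cite[Theorem 23.44]{BC}.

In the unknowns $x$ and $\dot x+\beta\nabla\Phi_\lambda(x)$, equation \eqref{Syst} is a first order system. Its right-hand side is continuous, and Lipschitz in the unknowns uniformly on compact time intervals. Hence Cauchy data at any time $T\ge t_0$ determine a unique solution on all of $[t_0,+\infty)$, and both unknowns are of class $C^1$.

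In Sections 2--4 we assume the following.
\begin{framed}
\noindent There are finite $n,l\ge0$ and $d>0$ such that, as $t\to+\infty$,
\begin{equation}\label{A1}
n_t:=\frac{t\dot b(t)}{b(t)}\to n,\qquad l_t:=\frac{t\dot\lambda(t)}{\lambda(t)}\to l,\qquad d_t:=-\frac{t\dot\eps(t)}{\eps(t)}\to d,
\end{equation}
and
\begin{equation}\label{A2}
\liminf_{t\to+\infty}t^2\eps(t)>0 .
\end{equation}
\end{framed}
\noindent We set
\[
\mu=\frac b\eps,\quad \nu=\lambda+\mu,\quad \delta=\frac1{t\sqrt\eps},\quad \kappa_t=\frac\lambda\mu,\quad h_t=\frac{\beta t}\mu,\quad m_t=n_t+d_t=\frac{t\dot\mu}\mu .
\]
By \eqref{A2}, $\delta$ is bounded and $d\le2$. If $d<2$, then $\delta\to0$. Since $t\dot\kappa_t=(l_t-m_t)\kappa_t$, we have $\kappa_t\to0$ if $l<m$ and $\kappa_t\to+\infty$ if $l>m$. In all cases, therefore,
\begin{equation}\label{small}
(d_t-2)\delta\to0,\quad h_t\delta=\frac{\beta\sqrt\eps}b\to0,\quad h_t\delta^2=\frac\beta{tb}\to0,\quad \frac{(m_t-l_t)\sqrt{\kappa_t}}{1+\kappa_t}\to0 .
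\end{equation}

The first lemma describes the minimizer of
\[
V(t,u)=\mu(t)\Phi_{\lambda(t)}(u)+\tfrac12\|u\|^2 .
\]
The formula for it is used in \cite{CK,K}. The integral bound is the continuous form of \cite[Lemma 2.2]{S}.

\begin{lemma}\label{path}
Let $q=\prox_{\nu\Phi}(0)$ and $z=q/(1+\kappa_t)$.
\begin{enumerate}
\item We have $\prox_{\lambda\Phi}(z)=q$ and $\mu\nabla\Phi_\lambda(z)=-z$. In particular $z(t)$ minimizes $V(t,\cdot)$.
\item We have $\|q\|\le\|x^*\|$, $q\to x^*$ and $\nu(\Phi(q)-\Phi^*)\to0$.
\item The curves $q$ and $z$ are locally Lipschitz, $t\|\dot q\|$ is bounded, $t\|\dot z\|\le t\|\dot q\|+o(1)$, and $\int_{t_0}^{+\infty}t\|\dot q\|^2dt<+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from $-q/\nu\in\partial\Phi(q)$ and $z=q-\lambda q/\nu=\mu q/\nu$. The second follows from $\nu\to+\infty$ and $\nu\Phi(q)+\frac12\|q\|^2\le\frac12\|x^*\|^2$.

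For the values at two times, monotonicity of $\partial\Phi$ gives
\[
\|q_2-q_1\|^2\le\frac{\nu_2-\nu_1}{\nu_1}\ip{q_1}{q_2-q_1}.
\]
So $q$ is locally Lipschitz and $\|\dot q\|^2\le(\dot\nu/\nu)\ip q{\dot q}$ almost everywhere. Since $0\le t\dot\nu/\nu\le\max\{l_t,m_t\}\le C$, we obtain $t\|\dot q\|\le C\|x^*\|$ and $t\|\dot q\|^2\le\frac C2\frac d{dt}\|q\|^2$. The last function has a finite integral. Finally,
\[
t\dot z=\frac{t\dot q}{1+\kappa_t}+\frac{(m_t-l_t)\kappa_t}{(1+\kappa_t)^2}\,q,
\]
and the second term tends to zero by \eqref{small}.
\end{proof}

The second lemma is a uniform version of a weak compactness argument from \cite[Theorem 3.1]{LHX}.

\begin{lemma}\label{proj}
For every $\eta>0$ there is a function $e_\eta(t)\ge0$ tending to zero such that
\[
-\ip q{u-q}\le\eta\nu(\Phi(u)-\Phi^*)+\eta\|u-q\|^2+e_\eta(t)\qquad\text{for all }u\in H,\ t\ge t_0 .
\]
\end{lemma}

\begin{proof}
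The smallest admissible $e_\eta(t)$ is at most $\|x^*\|^2/(4\eta)$. If it does not tend to zero, there are $c>0$, $t_k\to+\infty$ and $u_k\in H$ with
\[
c+\eta\nu(t_k)\Phi(u_k)+\eta\|u_k-q(t_k)\|^2\le-\ip{q(t_k)}{u_k-q(t_k)} .
\]
Then $(u_k)$ is bounded and $\Phi(u_k)\to0$, so a subsequence converges weakly to some $\bar u\in\argmin\Phi$. As $q(t_k)\to x^*$ strongly, we get $\ip{x^*}{\bar u-x^*}\le-c$. This is impossible, because $x^*$ is the projection of $0$ onto $\argmin\Phi$.
\end{proof}

\section{Fast convergence rates of the function and Moreau envelope values}

Put $a=\alpha-d/2$, $a_t=\alpha-d_t/2$ and $\rho=h+m\kappa\in[0,+\infty]$. Squaring the inequality $\sqrt a+\sqrt\rho>\sqrt{m(1+\kappa)}$ shows that
\begin{equation}\label{equiv}
\alpha>\alpha_*\quad\Longleftrightarrow\quad a>0\ \text{ and }\ a+h+2\sqrt{a\rho}>m .
\end{equation}
The equivalence also holds when $\rho=+\infty$.

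For a solution $x$ of \eqref{Syst} let
\[
g=\nabla\Phi_\lambda(x),\qquad y=x-z,\qquad \Gamma=\mu g+z,\qquad w=\frac1{\sqrt\eps}\Big(\dot x+\frac\beta\mu\Gamma\Big).
\]
As in \cite{ABCR,K}, we centre the energy at the Tikhonov curve. For $0<\sigma<a$ define
\[
E=W+\frac12\|w\|^2+\sigma M,\quad W=V(t,x)-V(t,z),\quad M=\delta\ip wy+\frac{\alpha-1}2\delta^2\|y\|^2 .
\]
The value \eqref{astar} comes from treating the terms $\|y\|^2$, $\ip\Gamma y$ and $\|\Gamma\|^2$ in $\dot E$ as a single quadratic form.

\begin{theorem}\label{rates}
Assume \eqref{A1}, \eqref{A2} and $\alpha>\alpha_*$. Then every solution of \eqref{Syst} satisfies, as $t\to+\infty$,
\[
\|x(t)-z(t)\|\to0,\quad \Phi(p(t))-\Phi^*=o\Big(\frac{\eps(t)}{b(t)}\Big),\quad \|\dot x(t)+\beta\nabla\Phi_{\lambda(t)}(x(t))\|=o\big(\sqrt{\eps(t)}\big),
\]
\begin{equation}\label{envelope}
\Phi_{\lambda(t)}(x(t))-\Phi^*=\frac{\eps(t)}{b(t)}\Big(\frac{\kappa_t\|x^*\|^2}{2(1+\kappa_t)^2}+o(1)\Big).
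\end{equation}
If in addition $\lambda\eps/b\to0$, then
\[
\Phi_\lambda(x)-\Phi^*=o\Big(\frac\eps b\Big),\qquad \|\nabla\Phi_\lambda(x)\|=o\Big(\sqrt{\frac\eps{b\lambda}}\Big),\qquad \|p-x\|=o\Big(\sqrt{\frac{\lambda\eps}b}\Big).
\]
\end{theorem}

\begin{proof}
Let $\rho_t=h_t+\frac12(m_t+l_t)\kappa_t$. Considering $l<m$, $l=m$ and $l>m$ in turn, we see that $\liminf\rho_t\ge\rho$. By \eqref{equiv} we can fix $\sigma\in(0,a)$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{choice}
\liminf_{t\to+\infty}\big(h_t+\sigma-m_t+2\vartheta\sqrt{\sigma\rho_t}\big)>0 .
\end{equation}
Below $t$ is large, $c$ and $C$ are positive constants, and identities with derivatives hold almost everywhere.

(\emph{i}) \emph{Bounds for the energy.} Lemma \ref{path} gives $p-q=y-\kappa_t\Gamma$ and $\|p-q\|\le\|y\|$. Let
\[
D=\mu(\Phi(p)-\Phi(q))+\ip z{p-q}.
\]
Since $-z/\mu\in\partial\Phi(q)$ and $g\in\partial\Phi(p)$,
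\begin{equation}\label{D}
0\le D\le\ip\Gamma{p-q}=\ip\Gamma y-\kappa_t\|\Gamma\|^2 .
\end{equation}
In particular $\ip\Gamma y\ge0$. By \eqref{Moreau}, $\mu\Phi_\lambda(x)=\mu\Phi(p)+\frac{\kappa_t}2\|\Gamma-z\|^2$ and $\mu\Phi_\lambda(z)=\mu\Phi(q)+\frac{\kappa_t}2\|z\|^2$. Hence
\begin{equation}\label{W}
W=D+\frac{\kappa_t}2\|\Gamma\|^2+\frac12\|y\|^2 .
\end{equation}
Put $N=\|w\|^2+\|y\|^2+\ip\Gamma y+h_t\|\Gamma\|^2$. If $d<2$, then $M=o(1)(\|w\|^2+\|y\|^2)$. If $d=2$, then $\sigma<\alpha-1$ and $M\ge-\|w\|^2/(2(\alpha-1))$. In both cases
\begin{equation}\label{Ebounds}
c\,(W+\|w\|^2)\le E\le CN .
\end{equation}
Next apply Lemma \ref{proj} with $u=p$ and $\eta\le\frac12$, and multiply by $\mu/\nu\le1$. Since $\mu\Phi(q)\to0$, this gives $\mu\Phi(p)\le D+\eta\mu\Phi(p)+\eta\|y\|^2+o(1)$. Thus, for every fixed $\eta\in(0,\frac12]$,
\begin{equation}\label{value}
\mu\Phi(p)\le D+2\eta(D+\|y\|^2)+o(1).
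\end{equation}

(\emph{ii}) \emph{The derivative.} We have $\sqrt\eps\,w=\dot x+\beta g+\beta z/\mu$ and $bg+\eps x=\eps(\Gamma+y)$. So \eqref{Syst} becomes
\begin{equation}\label{dyn}
t\dot x=\frac w\delta-h_t\Gamma,\qquad t\dot w=-a_tw-\frac{\Gamma+y}\delta+r,\qquad r=h_t\delta\,(\alpha\Gamma+t\dot z-m_tz).
\end{equation}
The gradient of $V(t,\cdot)$ equals $\Gamma+y$ at $x$ and vanishes at $z$. Using \eqref{Moreau} for the partial derivative in $t$, we find
\[
t\dot W=\Big\langle\Gamma+y,\frac w\delta-h_t\Gamma\Big\rangle+m_t\mu(\Phi(p)-\Phi(q))+\frac{m_t-l_t}2\kappa_t\big(\|\Gamma-z\|^2-\|z\|^2\big).
\]
From \eqref{dyn} and $t\dot\delta=(d_t/2-1)\delta$ we also get
\[
t\dot M=\|w\|^2-\ip{\Gamma+y}y+(d_t-2)M+\delta\ip ry-\delta\ip{w+(\alpha-1)\delta y}{h_t\Gamma+t\dot z}.
\]
When we add $\ip w{t\dot w}$, the terms containing $1/\delta$ cancel, and
\begin{equation}\label{Edot}
\begin{split}
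t\dot E={}&-(a_t-\sigma)\|w\|^2-\sigma\|y\|^2-(h_t+\sigma)\ip\Gamma y-h_t\|\Gamma\|^2\\
&+m_t\mu(\Phi(p)-\Phi(q))+\frac{m_t-l_t}2\kappa_t\|\Gamma\|^2+R,
\end{split}
\end{equation}
where
\[
R=\ip r{w+\sigma\delta y}-(m_t-l_t)\kappa_t\ip\Gamma z+\sigma(d_t-2)M-\sigma\delta\ip{w+(\alpha-1)\delta y}{h_t\Gamma+t\dot z}.
\]
Note that
\[
h_t\delta\|\Gamma\|\le\sqrt{h_t\delta^2}\,\sqrt N,\qquad \kappa_t|\ip\Gamma z|\le\frac{\sqrt{\kappa_t}}{1+\kappa_t}\|x^*\|\sqrt N,\qquad |M|\le C\delta N .
\]
Together with \eqref{small} and Lemma \ref{path}, these bounds give
\begin{equation}\label{R}
|R|\le o(1)(1+N)+Ct\|\dot q\|\sqrt N .
\end{equation}

(\emph{iii}) \emph{Dissipation.} Insert \eqref{value} and \eqref{D} into \eqref{Edot}, using $m_t\ge0$ and $\Phi(q)\ge0$:
\[
t\dot E\le-(a_t-\sigma)\|w\|^2-\Big[\sigma\|y\|^2+(h_t+\sigma-m_t)\ip\Gamma y+\rho_t\|\Gamma\|^2\Big]+2\eta m_tN+R+o(1).
\]
Since $\sigma\|y\|^2+\rho_t\|\Gamma\|^2\ge2\sqrt{\sigma\rho_t}\ip\Gamma y$ and $\rho_t\ge h_t$, the bracket is at least
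\[
(1-\vartheta)\big(\sigma\|y\|^2+h_t\|\Gamma\|^2\big)+\big(h_t+\sigma-m_t+2\vartheta\sqrt{\sigma\rho_t}\big)\ip\Gamma y .
\]
By \eqref{choice} it follows that $t\dot E\le-c_0N+2\eta m_tN+R+o(1)$, with $c_0>0$ independent of $\eta$. Fix $\eta$ so small that $2\eta m_t\le c_0/4$. Then \eqref{R}, Young's inequality and \eqref{Ebounds} yield
\[
t\dot E\le-cE+o(1)+Ct^2\|\dot q\|^2 .
\]
Lemma \ref{path} and Lemma \ref{Gronwall} of the Appendix show that $E\to0$.

(\emph{iv}) \emph{The rates.} By \eqref{W} and \eqref{Ebounds}, each of $y$, $w$, $D$ and $\sqrt{\kappa_t}\,\Gamma$ tends to zero. Then \eqref{value} gives $\mu\Phi(p)\to0$. Moreover $(\dot x+\beta g)/\sqrt\eps=w-h_t\delta z\to0$. Formula \eqref{envelope} follows from $\mu\Phi_\lambda(x)=\mu\Phi(p)+\frac12\|\sqrt{\kappa_t}\,\Gamma-\sqrt{\kappa_t}\,z\|^2$ and $q\to x^*$. The last three estimates follow from \eqref{envelope} and \eqref{Moreau}.
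\end{proof}

\section{Strong convergence of the trajectories}

We now identify the limits. No upper bound on $\lambda$ and no information on the position of the trajectory is needed.

\begin{theorem}\label{strong}
Assume \eqref{A1}, \eqref{A2} and $\alpha>\alpha_*$. Then every solution of \eqref{Syst} satisfies
\[
\lim_{t\to+\infty}\|p(t)-x^*\|=0,\qquad \lim_{t\to+\infty}\Big\|x(t)-\frac{x^*}{1+\lambda(t)\eps(t)/b(t)}\Big\|=0
\]
and
\[
\Phi(p(t))-\Phi^*=o\Big(\frac1{\lambda(t)+b(t)/\eps(t)}\Big)\quad\text{as }t\to+\infty .
\]
In particular, $x(t)\to x^*$ strongly if and only if $\lambda\eps/b\to0$ or $x^*=0$.
\end{theorem}

\begin{proof}
Theorem \ref{rates} gives $\|p-q\|\le\|x-z\|\to0$. Since $q\to x^*$ and $z=q/(1+\kappa_t)$, both limits follow. The curves $x$ and $p$ are then bounded, and the subgradient inequality gives
\[
0\le\lambda\Phi(p)\le\ip{x-p}{p-x^*}\to0 .
\]
Adding $\mu\Phi(p)\to0$ we obtain $(\lambda+\mu)\Phi(p)\to0$.
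\end{proof}

\begin{remark}
Let $\eps(t)=\eps_0/t^2$ with any $\eps_0>0$, and let $\lambda(t)=o(t^2b(t))$. Then $\alpha_*=n+3$. For $\alpha>n+3$ we obtain all the pointwise rates of \cite[Theorem 5]{CK}, including $\Phi_\lambda(x)-\Phi^*=o(1/(t^2b))$, together with $x(t)\to x^*$. Such a common setting was asked for in \cite[Remark 2]{CK}.
\end{remark}

\begin{remark}
The regularity assumption \eqref{A1} is not made in the general theorems of \cite{CK}. It holds for polynomial parameters. Those admitted by \cite[Theorems 7 and 9]{CK} satisfy either $\alpha>3$, $\alpha\ge3n+3$, $d\le2$, or $\alpha=3$, $n=0$, $d<2$. In both cases $\alpha>n+3d/2\ge\alpha_*$, so Theorem \ref{strong} applies.
\end{remark}

\section{Analysis of the conditions}

In this section
\[
b(t)=b_0t^n,\qquad\lambda(t)=\lambda_0t^l,\qquad\eps(t)=\eps_0t^{-d},
\]
where $b_0,\lambda_0,\eps_0,d>0$ and $n,l\ge0$. The lower limits in \eqref{mkh} are now limits, and \eqref{A2} means $d\le2$.

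\begin{theorem}\label{sharp}
Suppose that one of the following holds:
\begin{enumerate}
\item $d>2$ or $\alpha\le d/2$;
\item $d<2$ and $\alpha\le\alpha_*$;
\item $d=2$, $l\neq n+2$ and $\alpha<\alpha_*$;
\item $d=2$, $l=n+2$, $\alpha<\alpha_*$, and $\eps_0$ exceeds a bound depending only on $\alpha$, $n$ and $\kappa$.
\end{enumerate}
Then there are a Hilbert space $H$, a Lipschitz convex function $\Phi:H\to\mathbb R$ with $x^*=0$, and a solution of \eqref{Syst} such that neither $x(t)$ nor $p(t)$ converges strongly to $x^*$.
\end{theorem}

Theorems \ref{strong} and \ref{sharp} immediately give the following characterization.

\begin{corollary}
Let $d\ne2$. Then $p(t)\to x^*$ strongly for all $H$, $\Phi$ and initial data if and only if $d<2$ and $\alpha>\alpha_*$. The same holds for $x(t)$ if and only if $d<2$, $\alpha>\alpha_*$ and $l<n+d$.
\end{corollary}

The next two subsections prove Theorem \ref{sharp}.

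\subsection{The cases $d>2$ and $\alpha\le d/2$}

Take $H=\mathbb R$ and $\Phi\equiv0$. Then $p=x$ and $\frac d{dt}(t^\alpha\dot x)=-t^\alpha\eps x$.

Let $d\le2$ and $a\le0$. Along a nonzero solution, $\dot x^2/\eps+x^2$ is positive and has derivative $-2a\dot x^2/(t\eps)\ge0$. If $x\to0$, then eventually $|\dot x|\ge c\sqrt\eps$ and $\dot x$ has constant sign. This contradicts $\int^{+\infty}\sqrt\eps\,dt=+\infty$.

Let $d>2$ and $\alpha>1$. The solution with $x(T)=1$, $\dot x(T)=0$ satisfies
\[
|x(t)-1|\le\frac{\sup_{[T,t]}|x|}{\alpha-1}\int_T^{+\infty}s\eps(s)\,ds .
\]
For large $T$ it therefore stays in $[\frac12,\frac32]$ on $[T,+\infty)$.

Let $d>2$ and $\alpha\le1$, so that $t^\alpha\eps$ is integrable. If two independent solutions $x_1,x_2$ tended to zero, both $t^\alpha\dot x_i$ would be bounded. The nonzero constant $t^\alpha(x_1\dot x_2-x_2\dot x_1)$ would then tend to zero, which is absurd.

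\subsection{The case $d/2<\alpha\le\alpha_*$}

Now $d\le2$, the numbers $\kappa$ and $h$ are finite, $a>0$ and $a+h+2\sqrt{a\rho}\le m$. We prescribe a trajectory, compute from the equation the subgradients it requires, and interpolate them by a convex function. This strategy is used for the heavy ball method in \cite{GTD}. Spreading a circular orbit over a band of frequencies in order to satisfy the interpolation inequalities appears in \cite{PT}. Our orbit is a rotating bump that drifts slowly along the real line.

(\emph{i}) \emph{Frequency and amplitude.} Define
\[
Q(\gamma)=a+(a+h-m)\gamma+\rho\gamma^2=(1+\gamma)(a+h\gamma)-m\gamma(1-\kappa\gamma),\qquad Z(\gamma)=1+\frac32\gamma-\frac\kappa2\gamma^2 .
\]
We have $Q(0)>0$. If $\rho>0$, then $Q(\sqrt{a/\rho})\le0$, with strict inequality when $\alpha<\alpha_*$. If $\rho=0$, then $a\le m$. We choose positive functions $\gamma(t)$ and $\zeta(t)$ for $t\ge1$ as follows, where $\eta>0$ is a sufficiently small constant.
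\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l|l}
Case&parameters&$\gamma$&$\zeta$\\\hline
I&$d<2$, and $\rho>0$ or $a<m$&a positive root of $Q$&$t^{-\eta}$\\
II&$d<2$, $\rho=0$, $a=m$&$1+t^{2\eta}\sin^2(\ln t)$&$t^{-\eta}$\\
III&$d=2$, $l<m$ (so $\rho=0$), $a<m$&$t^{8\eta}$&$t^{-\eta}$\\
IV&$d=2$, $l=m$, $\alpha<\alpha_*$&$\sqrt{a/\rho}$&a small constant
\end{tabular}
\end{center}
In Case IV we assume $\eps_0\ge\zeta^{-8}$. These cases cover what remains of the theorem.

All estimates below hold for $t\ge T$ with $T$ large, and $F_1\asymp F_2$ means that $F_1/F_2$ lies between two positive constants. In Case IV the implied constants depend only on $\alpha,n,\kappa$, while $T$ may depend on all parameters. Thus $\zeta$ can be made as small as needed, by increasing $T$ in Cases I--III and by its choice in Case IV.

In every case $\gamma$ and $1-\kappa\gamma$ are bounded below by positive constants. For $\kappa>0$ this follows from $Q(\gamma)\le0$ and the second form of $Q$. Set
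\[
\omega=\sqrt{1+\gamma},\qquad I(t)=\exp\Big(-\int_1^t\Big(\frac{Q(\gamma)}{Z(\gamma)}+\sqrt\zeta\Big)\frac{ds}s\Big),\qquad A=\sqrt{\frac I{Z(\gamma)}} .
\]
Then $Z(\gamma)\asymp\omega^2$, $I\asymp A^2\omega^2$, $(\kappa+h)\omega^2=O(1)$ and
\begin{equation}\label{Iode}
t\dot I+A^2Q(\gamma)=-\sqrt\zeta\,I .
\end{equation}
We claim that
\begin{equation}\label{growth}
I\asymp t^\iota\ \text{ for some }\iota\in[0,2m/3],\qquad\limsup_{t\to+\infty}A(t)>0 .
\end{equation}
In Case I this holds with $\iota=0$. In Case II it also holds with $\iota=0$. Indeed, there $Q\equiv a$, the integral of $1/(t\gamma)$ over $[e^{k\pi},e^{(k+1)\pi}]$ is $O(e^{-\eta k\pi})$, and $\gamma(e^{k\pi})=1$. In Case III we have $Q/Z=-\frac23(m-a)+O(1/\gamma)$, so $\iota=\frac23(m-a)$, and we take $8\eta<\iota$. In Case IV we have $\iota=-Q/Z-\sqrt\zeta>0$, and $-Q/Z\le2m/3$ because $Z\ge\frac32\gamma(1-\kappa\gamma)$.

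Introduce the phase $\theta(t)=\int_1^t\omega\sqrt\eps\,ds$, which tends to $+\infty$. We write
\[
\partial=\frac d{d\theta}=\frac\delta\omega\,t\frac d{dt}.
\]
For small $\eta$ and $k=1,2,3$,
\begin{equation}\label{slow}
\partial^k\ln t,\quad\partial^k\ln A,\quad\partial^k\ln\omega,\quad h_t\delta\omega,\quad(h_t-h)\omega^2,\quad(\kappa_t-\kappa)\omega^2\quad\text{are all }O(\zeta^4).
\end{equation}
To see this, note that in Cases I, III and IV the derivatives $(t\frac d{dt})^k$ of $\ln A$ and $\ln\omega$ are bounded, and $\delta/\omega=O(\zeta^4)$. In Case II these derivatives are $O(t^{2k\eta})$, and $\delta t^{2\eta}=O(\zeta^4)$ once $6\eta\le1-d/2$. Finally, each of $h_t\delta$, $h_t-h$ and $\kappa_t-\kappa$ is zero or a multiple of a negative power of $t$ that does not depend on $\eta$, whereas $\omega^2=O(t^{8\eta})$.

(\emph{ii}) \emph{The trajectory.} Let $H=L^2(\mathbb R;\mathbb C)$ with the real inner product $\operatorname{Re}\int u\bar v$. Fix a smooth $\varphi\ge0$ supported in $[0,1]$ with $\|\varphi\|=1$. Choose $\tau$ with $\partial\tau=\zeta$, and put
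\[
X=e^{i\theta}\varphi(\cdot-\tau),\qquad u=AX .
\]
Let a prime denote $\delta t\frac d{dt}=\omega\partial$. With $j=1-\alpha h_t\delta^2$ and $\chi=h_t\delta/j$, define
\[
w=\frac{u'-\chi u}{1-\chi'+a\delta\chi+\chi^2},\quad x=u+\chi w,\quad G=-\frac{w'+a\delta w+x}j,\quad g=\frac G\mu,\quad p=x-\kappa_tG .
\]
Substituting $u'$ and $w'$ from these definitions into $x'=u'+\chi'w+\chi w'$ gives the first of the identities
\begin{equation}\label{exact}
x'=w-h_t\delta G,\qquad w'=-a\delta w-x-G+\alpha h_t\delta^2G .
\end{equation}
The second is the definition of $G$. Together they say that $\sqrt\eps\,w=\dot x+\beta g$ and
\begin{equation}\label{linear}
\ddot x+\frac\alpha t\dot x+\beta\dot g+bg+\eps x=0 .
\end{equation}
Since $x=p+\lambda g$, it remains to find $\Phi$ with $g(t)\in\partial\Phi(p(t))$ for all $t\ge T$.

Write $O_k(F)$ for a quantity which is $O(F)$ together with its first $k$ derivatives in $\theta$. By \eqref{slow} we have $X=O_3(1)$, $\chi=O_3(\zeta^4/\omega)$, $j=1+O_2(\zeta^4)$ and $\delta=O_2(\omega\zeta^4)$. Hence
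\begin{equation}\label{expand}
\begin{aligned}
w&=A\omega\,\partial X+O_2(A\omega\zeta^4),& G&=-A(\omega^2\partial^2X+X)+O_1(A\omega^2\zeta^4),\\
x&=AX+O_2(A\zeta^4),& p&=AX+\kappa A(\omega^2\partial^2X+X)+O_1(A\zeta^4).
\end{aligned}
\end{equation}
Since $\partial X=iX+O(\zeta)$ and $\partial^2X=-X+O(\zeta)$, we have in particular
\begin{equation}\label{crude}
\begin{aligned}
w&=A\omega(iX+O(\zeta)),& G&=A\gamma(X+O(\zeta)),\\
x&=A(X+O(\zeta)),& p&=A(1-\kappa\gamma)(X+O(\zeta)).
\end{aligned}
\end{equation}
By \eqref{growth}, neither $\|x\|$ nor $\|p\|$ tends to zero. Also $\|g\|=O(\omega\sqrt I/\mu)$ is bounded, provided $4\eta\le2m/3$.

(\emph{iii}) \emph{The function values.} Let
\begin{align*}
\mathcal I&=\ip Gx-\frac{\kappa_t}2\|G\|^2+\frac12\|x\|^2+\frac12\|w\|^2,\\
\mathcal Q&=a\|w\|^2+h_t\ip G{G+x}-m\ip Gp-\frac{m-l}2\kappa_t\|G\|^2-\alpha h_t\delta\ip Gw .
\end{align*}
Differentiating $\mathcal I$ with the help of \eqref{exact} and $t\dot\kappa_t=(l-m)\kappa_t$, we obtain
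\[
t\dot{\mathcal I}+\mathcal Q=\ip{t\dot G-mG}p=t\mu\ip{\dot g}p .
\]
By \eqref{slow}, \eqref{crude} and $(m-l)\kappa=0$,
\[
\mathcal I=I+O(\zeta I),\qquad\mathcal Q=A^2Q(\gamma)+O(\zeta I),\qquad\ip Gp\asymp I .
\]
Integrate the contribution of $\mathcal I-I$ by parts, and use \eqref{Iode}, \eqref{growth} and the fact that $\mu$ is a multiple of $t^m$. This shows that the following improper integral converges and that
\[
\psi(t):=-\int_t^{+\infty}\ip{\dot g}p\,ds=\int_t^{+\infty}\frac{\sqrt\zeta\,I}{s\mu}\,ds+O\Big(\frac{\zeta I}\mu\Big)\asymp\frac{\sqrt\zeta\,I}\mu .
\]
Put $f=\ip gp-\psi$. Since $\ip gp\asymp I/\mu$ and $\zeta$ is small,
\begin{equation}\label{positive}
\psi>0,\qquad f>0,\qquad\dot f=\ip g{\dot p}\qquad\text{on }[T,+\infty).
\end{equation}

(\emph{iv}) \emph{The interpolation inequalities.} We prove that
\begin{equation}\label{interp}
\Delta:=f(t)+\psi(t_1)-\ip{g(t_1)}{p(t)}\ge0\qquad\text{for all }t,t_1\ge T .
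\end{equation}
The subscript $1$ denotes values at $t_1$, and $v=\theta(t)-\theta_1$. By \eqref{slow}, $\partial(\zeta^{-4})=O(1)$. So on the window $|\theta-\theta_1|\le2/\zeta_1$, $\theta\ge\theta(T)$, we have $\zeta=\zeta_1(1+O(\zeta_1^3))$. By \eqref{slow} again, $A$, $\omega$ and $\mu$ are also constant on this window up to factors $1+O(\zeta_1^3)$.

Suppose first that $|v|>2/\zeta_1$. Then $|\tau(t)-\tau_1|>1$. The functions $g(t_1)$ and $p(t)$ are supported in $\tau_1+[0,1]$ and $\tau(t)+[0,1]$ respectively, so they are orthogonal. Thus \eqref{interp} follows from \eqref{positive}.

Suppose now that $|v|\le2/\zeta_1$, and regard all curves as functions of $\theta$. The quantity $\Delta$ vanishes at $\theta_1$ and has derivative $\ip{g-g_1}{\partial p}$. Therefore
\begin{equation}\label{double}
\Delta=\int_0^v\int_0^{s}\ip{\partial g(\theta_1+r)}{\partial p(\theta_1+s)}\,dr\,ds .
\end{equation}
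Let $Y(\theta)=e^{i\theta}\varphi(\cdot-\tau_1-\zeta_1(\theta-\theta_1))$. On the window $X=Y+O_3(\zeta_1^3)$, so \eqref{expand} gives
\begin{align*}
\mu_1\partial g&=-A_1(\omega_1^2\partial^3Y+\partial Y)+O(A_1\omega_1^2\zeta_1^3),\\
\partial p&=A_1\partial Y+\kappa A_1(\omega_1^2\partial^3Y+\partial Y)+O(A_1\zeta_1^3).
\end{align*}
Under the unitary Fourier transform with variable $\xi$, the function $Y(\theta_1+s)$ becomes $e^{iks}\widehat{Y(\theta_1)}$, where $k=1-\zeta_1\xi$. We apply Plancherel's theorem in \eqref{double} and use $\int_0^v\int_0^sk^2\cos(k(s-r))\,dr\,ds=1-\cos kv$. The result is
\begin{equation}\label{spectral}
\frac{\mu_1\Delta}{A_1^2\omega_1^2}=\int_{\mathbb R}\Pi(k)(1-\cos kv)|\hat\varphi(\xi)|^2d\xi+O(\zeta_1^3v^2),
\end{equation}
where $\Pi(k)=(k^2-\omega_1^{-2})(1+\kappa-\kappa\omega_1^2k^2)$.

The coefficients of $\Pi$ are bounded, and $\Pi(1)=\gamma_1(1-\kappa\gamma_1)/(1+\gamma_1)$ is bounded away from zero. Hence there are constants $c_1,c_2>0$ such that $\Pi(k)\ge c_1$ for $|\xi|\le c_2/\zeta_1$. For the other $\xi$ we use $1-\cos kv\le k^2v^2/2$. Since $\hat\varphi$ is a Schwartz function, replacing $\Pi$ by $c_1$ there changes the integral by $O(\zeta_1^3v^2)$.

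Moreover, $|\hat\varphi|$ is even and $\varphi\ge0$, so
\begin{align*}
\int_{\mathbb R}(1-\cos kv)|\hat\varphi|^2d\xi&=1-\cos v\,\ip\varphi{\varphi(\cdot-\zeta_1v)}\\
&\ge\frac12\|\varphi-\varphi(\cdot-\zeta_1v)\|^2\ge c_3\zeta_1^2v^2 .
\end{align*}
The last step holds because $\|\varphi-\varphi(\cdot-s)\|^2/s^2$ extends to a positive continuous function on $[-2,2]$. The right-hand side of \eqref{spectral} is thus at least $(c_1c_3-C\zeta_1)\zeta_1^2v^2\ge0$. This proves \eqref{interp}.

(\emph{v}) \emph{The objective.} Define
\[
\Phi(y)=\max\Big\{0,\ \sup_{s\ge T}\big(\ip{g(s)}y-\psi(s)\big)\Big\},\qquad y\in H .
\]
Since $g$ is bounded and $\psi>0$, this function is finite, convex and Lipschitz, and $\Phi\ge0=\Phi(0)$. Hence $x^*=0$. By \eqref{positive} and \eqref{interp}, $\Phi(p(t))=f(t)$, and this value is attained by the affine function with $s=t$. So $g(t)$ is a subgradient of $\Phi$ at $p(t)$. It follows that $p(t)=\prox_{\lambda(t)\Phi}(x(t))$ and $g(t)=\nabla\Phi_{\lambda(t)}(x(t))$.

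By \eqref{linear}, $x$ solves \eqref{Syst} on $[T,+\infty)$, and it extends to a solution on $[t_0,+\infty)$. We saw in (\emph{ii}) that neither $\|x\|$ nor $\|p\|$ tends to zero. This completes the proof of Theorem \ref{sharp}.\hfill$\square$

\begin{remark}
Two questions at $d=2$ are not settled here. One is the endpoint $\alpha=n+3$ for $l<n+2$. The other is the exact threshold for $l=n+2$ and a fixed $\eps_0$; there we have shown that $\alpha_*$ is the best threshold depending only on $n$ and $\kappa$. Also, the examples for $d\le2$, $\alpha>d/2$ are infinite dimensional, and we make no sharpness claim in a fixed finite dimension.
\end{remark}

\section{Examples}

We evaluate \eqref{astar} for $b\equiv1$ and an arbitrary $\beta\ge0$.

\subsection{The critical Tikhonov parameter}

Let $\eps(t)=\eps_0/t^2$ and $\lambda(t)=\lambda_0t^2$, so that $\kappa=\lambda_0\eps_0$. Then
\[
\alpha_*=1+2\big(\sqrt{1+\kappa}-\sqrt\kappa\big)^2<3 .
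\]
With Nesterov's value $\alpha=3$, every choice of $\lambda_0,\eps_0>0$ therefore gives $p(t)\to x^*$ and $\Phi(p(t))-\Phi^*=o(t^{-2})$. For $\kappa=1/8$ the same is true for all $\alpha>2$.

\subsection{The effect of the Moreau parameter}

Let $\eps(t)=t^{-3/2}$, the Tikhonov parameter used in \cite[Section 6.2]{CK}. In each of the following cases the condition on $\alpha$ is necessary and sufficient for $p(t)\to x^*$ to hold for all objectives and initial data.
\begin{itemize}
\item For $\lambda(t)=t^l$ with $0\le l<3/2$, the condition is $\alpha>9/4$. Then $x(t)\to x^*$.
\item For $\lambda(t)=t^{3/2}/8$, it is $\alpha>3/2$. Then $x(t)\to\frac89x^*$.
\item For $\lambda(t)=t^2$, it is $\alpha>3/4$. Then $x(t)\to0$.
\end{itemize}

\section{Appendix}

The following standard form of Gronwall's lemma was used in the proof of Theorem \ref{rates}.

\begin{lemma}\label{Gronwall}
Let $E\ge0$ be locally absolutely continuous on a half-line, and suppose that $t\dot E\le-cE+e_1(t)+te_2(t)$ almost everywhere, where $c>0$, $e_1(t)\to0$ and $e_2$ is integrable. Then $E(t)\to0$ as $t\to+\infty$.
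\end{lemma}

\begin{proof}
Multiply by $t^{c-1}$ and integrate over $[T,t]$ to get
\[
E(t)\le\Big(\frac Tt\Big)^cE(T)+\frac1c\sup_{s\ge T}|e_1(s)|+\int_T^{+\infty}|e_2(s)|\,ds .
\]
Let $t\to+\infty$ and then $T\to+\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABCR} H. Attouch, A. Balhag, Z. Chbani, H. Riahi, Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution, J. Differential Equations 311 (2022).

\bibitem{AC} H. Attouch, A. Cabot, Convergence of damped inertial dynamics governed by regularized maximally monotone operators, J. Differential Equations 264 (2018).

\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018).

\bibitem{AL} H. Attouch, S. C. L\'aszl\'o, Continuous Newton-like inertial dynamics for monotone inclusions, Set-Valued Var. Anal. 29 (2021).

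\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{BCL} R. I. Bo\c t, E. R. Csetnek, S. C. L\'aszl\'o, Tikhonov regularization of a second order dynamical system with Hessian driven damping, Math. Program. 189 (2021).

\bibitem{BCL2} R. I. Bo\c t, E. R. Csetnek, S. C. L\'aszl\'o, On the strong convergence of continuous Newton-like inertial dynamics with Tikhonov regularization for monotone inclusions, J. Math. Anal. Appl. 530 (2024).

\bibitem{BK} R. I. Bo\c t, M. A. Karapetyants, A fast continuous time approach with time scaling for nonsmooth convex optimization, Adv. Contin. Discrete Models 2022, article 73.

\bibitem{CK} E. R. Csetnek, M. A. Karapetyants, A fast continuous time approach for nonsmooth convex optimization with time scaling and Tikhonov regularization, arXiv:2207.12023.

\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

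\bibitem{K} M. A. Karapetyants, A fast continuous time approach for non-smooth convex optimization using Tikhonov regularization technique, arXiv:2303.09980.

\bibitem{LHX} H.-l. Li, X. He, Y.-b. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.

\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v c, Exact (non-)accelerations of heavy-ball discretizations, arXiv:2611.13584.

\bibitem{S} Y. Shehu, Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent, arXiv:2611.40145.

\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).

\end{thebibliography}

\end{document}
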